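\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{On the robustness of distance covariance for categorical data: Sharp influence bounds and the exact screening boundary with corrupted features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For categorical variables, the squared distance covariance is known to have gross error sensitivity below 11, and to give consistent feature screening on clean data with a bounded number of categories. We sharpen the first result and extend the second to corrupted data, for any finite numbers of categories. First, we find the exact range of the influence function, which replaces 11 by the optimal constant 1. Second, we consider $n$ observations of $K$ features, of which $s\leq K/2$ are relevant. The response is recorded correctly, but an adversary may alter up to a known fraction $\eps\leq 1/4$ of the entries of each feature. When $K\to\infty$ and $\log K=o(n)$, the minimax boundary for exact recovery, on the scale of the distance covariance, is asymptotic to $t+\sqrt{t^2+a^2}$, where $t=2\eps(1-2\eps)$ and $a=(\sqrt{\log K}+\sqrt{\log s})/\sqrt{2n}$. A convex program attains it without knowing $s$ or the signal strength. Finally, for $\eps\to0$ we find the exact boundary of ordinary distance covariance screening with a deterministic cutoff, which can be about 10\% higher.
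\end{abstract}

\section{Introduction}
Large categorical data sets are seldom free of errors. Genotypes are miscalled and survey answers are miscoded, often at rates that differ between the groups being compared. Such errors can hide an association or create one. It is therefore useful to know how far they can move a measure of dependence, and how strong an association must be to survive them when many features are screened at once. We first recall the measure and what is known about it.

Consider $X\in\{1,\ldots,I\}$ and $Y\in\{1,\ldots,J\}$ with probability table $\pi=(\pi_{ij})$, row margin $p=(\pi_{i+})$ and column margin $q=(\pi_{+j})$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Under the 0--1 metric, the squared distance covariance \cite{DC} is
\begin{equation*}
\Delta(\pi)=\|D(\pi)\|^2,\qquad D(\pi)=\pi-pq^\top ,
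\end{equation*}
and we put $d(\pi)=\sqrt{\Delta(\pi)}$. Its plug-in estimate $\widehat\Delta$ and its unbiased estimate $\widetilde\Delta$ underlie the permutation tests of Zhang \cite{Zhang2019} and of Berrett \& Samworth \cite{USP}, respectively.

Zhang \cite{Zhang2024} proved that the gross error sensitivity of $\Delta$ is less than 11 for every table (Theorem 1 there). The same paper shows that thresholding $\widehat\Delta$ or $\widetilde\Delta$ recovers the relevant features among $K$ candidates, provided that the numbers of categories are bounded, the signals are bounded away from zero and $\log K=o(n)$ (Theorem 3 there). Similar conditions appear in Huang et al.\ \cite{Huang} for Chi-squared screening, and in \cite{Zhang2026} for general encodings. These screening results all assume clean data. Leyder et al.\ \cite{Leyder} studied the influence function and breakdown value of distance covariance for real variables. The closest work on corrupted data is by Schrab \& Kim \cite{SchrabKim}, who treat the Hilbert--Schmidt independence criterion, of which $d$ is a special case. When a fraction $\eps$ of the pairs is corrupted, their test has both errors below $\alpha$ at a separation of order $\eps+\sqrt{\log(1/\alpha)/n}$, and they show that this order is optimal for translation invariant kernels. With a Bonferroni correction, this gives a sufficient signal of order $\eps+\sqrt{(\log K)/n}$ for screening. It does not locate the boundary or identify a rule that attains it.

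In this paper we determine the optimal constant in the influence bound and, for corrupted features and a correctly recorded response, the screening boundary up to a factor $1+o(1)$. The boundary holds for $K\to\infty$, $\log K=o(n)$, at most $K/2$ relevant features, and every corruption level $\eps\leq1/4$, vanishing or not. It is not the sum of a corruption term and a sampling term, because corruption does most harm when the response is unbalanced, whereas sampling error is largest when it is balanced. A consequence is that the rules of \cite{Zhang2024} are not always optimal, whatever deterministic cutoff is used.

Section 2 gives the sharp robustness bounds. Section 3 introduces a modified screening rule and states the boundaries, and Section 4 discusses what remains open. The longer proofs are in the Appendix.

\section{Sharp robustness bounds for tables of any size}
Let $e_i$ denote the standard basis vectors, and put
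\begin{equation*}
u_i=e_i-p,\qquad v_j=e_j-q,\qquad \Sigma_q=\mathrm{diag}(q)-qq^\top .
\end{equation*}
The influence function $\IF(x,y;\pi)$ is the right derivative of $\Delta[(1-\eps)\pi+\eps e_xe_y^\top]$ at $\eps=0$, and the gross error sensitivity is $\max_{x,y}|\IF(x,y;\pi)|$ \cite{Hampel}. Since $D[(1-\eps)\pi+\eps e_xe_y^\top]=(1-\eps)D(\pi)+\eps(1-\eps)u_xv_y^\top$, we have
\begin{equation}\label{eq:IF}
\IF(x,y;\pi)=2u_x^\top D(\pi)v_y-2\Delta(\pi),
\end{equation}
which is Lemma 1 of \cite{Zhang2024} in matrix form.

We need two lemmas (proofs are in A.1). Define $\psi(t)=2t(1-t)$ for $0\leq t\leq1/2$ and $\psi(t)=1/2$ for $t>1/2$. This function is concave and nondecreasing.

\begin{Lem}
Every table satisfies $d(\pi)\leq\psi(1-\max_ip_i)$. In particular, $\Delta(\pi)\leq1/4$.
\end{Lem}

\begin{Lem}
For a probability vector $q$ and a unit vector $w$, let
\begin{equation*}
\theta_q(w)=\sqrt2\max_j|w^\top(e_j-q)|,\qquad \nu_q(w)=\sqrt{2w^\top\Sigma_qw}.
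\end{equation*}
Then $\theta=\max\{1,\theta_q(w)\}$ satisfies $(\theta-1)^2+\nu_q(w)^2\leq1$. In particular, the eigenvalues of $\Sigma_q$ are at most $1/2$.
\end{Lem}

Theorem 1 gives the exact range of the influence function.

\begin{Thm}
For all $I,J\geq2$, all tables $\pi$ and all cells $(x,y)$,
\begin{equation*}
-1\leq\IF(x,y;\pi)\leq\frac{107+51\sqrt{17}}{512}\approx0.620,
\end{equation*}
and both bounds are attained. Hence the largest possible gross error sensitivity of $\Delta$ is exactly 1.
\end{Thm}
\begin{proof}
For the lower bound, let $p^*=\max_{i\neq x}p_i$ and $U=u_x^\top e_X+p^*$. Then $U\geq0$ and
\begin{equation*}
EU=p_x(1-p_x)-\sum_{i\neq x}p_i^2+p^*\leq p_x(1-p_x)+p^*(1-p^*)\leq\frac12 .
\end{equation*}
Define $V$ in the same way from $Y$. Then $u_x^\top D(\pi)v_y=\cov(U,V)\geq-EU\cdot EV\geq-1/4$. By \eqref{eq:IF} and Lemma 1, $\IF\geq-1$. Equality holds for $\pi=\mathrm{diag}(1/2,1/2)$ and $(x,y)=(1,2)$.

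For the upper bound we may assume $u_x^\top D(\pi)v_y>0$. Put $w_1=u_x/|u_x|$, $w_2=v_y/|v_y|$ and $z=w_1^\top D(\pi)w_2=\cov(w_1^\top e_X,w_2^\top e_Y)$, so that $\Delta(\pi)\geq z^2$. Let $\theta_1,\theta_2\in[1,2]$ be the values of $\theta$ in Lemma 2 for $(p,w_1)$ and $(q,w_2)$, and let $g=\sqrt{\theta_1\theta_2}/2$. As $|u_x|=w_1^\top u_x\leq\theta_1/\sqrt2$, and similarly for $v_y$, we have $|u_x||v_y|\leq2g^2$. The Cauchy--Schwarz inequality and Lemma 2 give
\begin{equation*}
z\leq\tfrac12\sqrt{\theta_1(2-\theta_1)\theta_2(2-\theta_2)}\leq2g(1-g).
\end{equation*}
By \eqref{eq:IF}, $\IF\leq4g^2z-2z^2$. If $g\leq2/3$, this is at most $2g^4<0.4$. If $g>2/3$, it increases in $z$ on $[0,2g(1-g)]$, so
\begin{equation*}
\IF\leq8g^2(1-g)(2g-1).
\end{equation*}
The right side has derivative $-8g(8g^2-9g+2)$. It is therefore largest at $g=(9+\sqrt{17})/16$, where it equals the stated constant. For this $g$, equality holds at $\pi=\mathrm{diag}(1-g,g)$ and $(x,y)=(1,1)$. Both extremal tables can be padded with empty rows and columns.
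\end{proof}

The influence function describes infinitesimal contamination. Theorem 2 treats finite changes, measured by $\TV(\pi,\mu)=\frac12\sum_{i,j}|\pi_{ij}-\mu_{ij}|$.

\begin{Thm}
Let $\pi$ and $\mu$ be $I\times J$ probability tables, and let $t=\TV(\pi,\mu)$.
\begin{itemize}
\item[(a)] $\|D(\pi)-D(\mu)\|\leq\sqrt6\,t$, and the constant is best possible when $I,J\geq3$.
\item[(b)] If $\pi$ and $\mu$ have the same column margin, then $d(\pi)\leq\psi(t)+4\sqrt{d(\mu)}$. For each $t\leq1/2$, equality holds for some pair of $2\times2$ tables with $d(\mu)=0$.
\end{itemize}
\end{Thm}
\begin{proof}
(a) At a table with margins $p$ and $q$, the derivative of $D$ in the direction $\pi-\mu$ is $\sum_{i,j}(\pi_{ij}-\mu_{ij})u_iv_j^\top$. This is $t$ times a convex combination of matrices $W=u_iv_j^\top-u_{i'}v_{j'}^\top$. The term $pq^\top$ cancels in $W$, so $W$ is affine in $(p,q)$, and $\|W\|$ is largest when $p$ and $q$ are basis vectors. In that case, either one of the four vectors vanishes and $\|W\|\leq2$, or $u_i^\top u_{i'}\geq1$, $v_j^\top v_{j'}\geq1$ and
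\begin{equation*}
\|W\|^2=8-2(u_i^\top u_{i'})(v_j^\top v_{j'})\leq6 .
\end{equation*}
Integrating from $\mu$ to $\pi$ proves the bound. For sharpness, take $\mu=pq^\top$ with positive entries and $\pi=\mu+t(e_2e_2^\top-e_3e_3^\top)$. Let $t\to0$, and then $p\to e_1$ and $q\to e_1$.

(b) A maximal coupling conditional on $Y$ gives $(X,Y)\sim\pi$ and $(X',Y)\sim\mu$ with $P(X\neq X')=t$. Fix $r>0$ and let $H=\{i:\pi_{i+}>r\}$, a set of at most $1/r$ rows. Obtain $G$ from $X$, and $G'$ from $X'$, by merging all categories outside $H$ into one. Row $i$ of $D(\pi)$ equals $\pi_{i+}[E(e_Y\mid X=i)-q]^\top$ and has norm at most $\sqrt2\pi_{i+}$. The rows in $H$ are not affected by merging, so
\begin{equation*}
d(\pi)\leq\|\cov(e_G,e_Y)\|+\sqrt{2r}.
\end{equation*}
Let $D'_i$ be row $i$ of $\cov(e_{G'},e_Y)$. The law of total covariance gives
\begin{equation*}
\cov(e_G,e_Y)=E[\cov(e_G,e_Y\mid G')]+\sum_iE(e_G\mid G'=i)D'_i .
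\end{equation*}
By Lemma 1 and Jensen's inequality, the first term has norm at most $E\psi[P(G\neq G'\mid G')]\leq\psi(t)$. The rows $D'_i$ sum to zero, and those with $i\in H$ are rows of $D(\mu)$. Hence the second term has norm at most $2\sum_{i\in H}|D'_i|\leq2d(\mu)/\sqrt r$. Now take $r=d(\mu)$, or let $r\to0$ if $d(\mu)=0$. Equality holds when $Y$ is binary with probabilities $(t,1-t)$, $X=Y$ and $X'\equiv2$.
\end{proof}

\section{Strong screening consistency under corruption}
We now ask how strong the relevant features must be for strong screening consistency \cite{FanLv,Huang} to be possible when the features contain errors.

\subsection{Problem formulation}
Let $(X_{m1},\ldots,X_{mK},Y_m)$, $m=1,\ldots,n$, be independent copies of $(X_1,\ldots,X_K,Y)$, where $X_k\in\{1,\ldots,I_k\}$ and $Y\in\{1,\ldots,J\}$. The features may depend on each other in any way. Let $\pi_k$ be the table of $(X_k,Y)$, let $d_k=d(\pi_k)$, and let $S_T=\{k:d_k>0\}$ be the true model.

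We use an adversarial form of cellwise contamination \cite{Alqallaf}. After seeing the whole sample, an adversary changes at most $\eps n$ entries of each feature, possibly at random, and leaves the response unchanged. Write $\widehat\pi_k$ and $\pi_k^*$ for the empirical tables before and after these changes. They have the same column margin $\widehat q$, and only $\pi_k^*$ is observed. For a screening rule $S$, define the worst-case success probability
\begin{equation*}
R(S,\delta)=\inf P(S=S_T).
\end{equation*}
The infimum is over all adversaries, all finite $I_1,\ldots,I_K,J$, and all distributions with $|S_T|=s$ and $\min_{k\in S_T}d_k\geq\delta$ (an empty infimum is 1). We write $R_q(S,\delta)$ when $Y$ is required to have distribution $q$. Finally, put
\begin{equation*}
a_0=\sqrt{\frac{\log K}{2n}},\qquad a_1=\sqrt{\frac{\log s}{2n}},\qquad \kappa=a_0+\frac{1}{\sqrt{\log K}} .
\end{equation*}

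Let $\mathcal N_k$ be the set of probability tables $\mu$ with column margin $\widehat q$ and $\TV(\mu,\pi_k^*)\leq\eps$. We propose the statistic and the rule
\begin{equation}\label{eq:T}
T_k=\min_{\mu\in\mathcal N_k,\ \|Z\|\leq1}\left\|D(\mu)-\sqrt2\,a_0Z\Sigma_{\widehat q}^{1/2}\right\|,\qquad S^*=\{k:T_k>a_0\kappa^{1/3}\},
\end{equation}
where $Z$ ranges over $I_k\times J$ matrices. Thus $T_k$ measures the dependence that cannot be explained by corruption and sampling error together. The map $D$ is linear on $\mathcal N_k$, so \eqref{eq:T} is a convex program. The use of a least favorable member of a contamination neighborhood goes back to Huber \cite{Huber}.

\subsection{Theoretical results}
The quantities $K$, $s$, $\eps$ and $\delta$ may all depend on $n$. We assume
\begin{itemize}
\item[(1)] $K\to\infty$ and $\log K=o(n)$.
\item[(2)] $1\leq s\leq K/2$.
\item[(3)] $0\leq\eps\leq1/4$.
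\end{itemize}
Let $b(t,a)=t+\sqrt{t^2+a^2}$. Our main result is the following (proofs of Theorems 3--5 are in A.3 and A.4).

\begin{Thm}
Assume Conditions (1)--(3), fix $\eta\in(0,1)$, and let
\begin{equation*}
\delta^*=b\big(2\eps(1-2\eps),\ a_0+a_1\big).
\end{equation*}
\begin{itemize}
\item[(a)] If $\delta\geq(1+\eta)\delta^*$, then $R(S^*,\delta)\to1$.
\item[(b)] If $\delta\leq(1-\eta)\delta^*$, then $R(S,\delta)\to0$ for every sequence of rules $S$. This remains true if the rule knows $s$, $\delta$ and $\eps$, and all variables are binary.
\end{itemize}
\end{Thm}

Corruption is thus asymptotically free exactly when $\eps=o(a_0)$. For fixed $\eps>0$, the boundary tends to $4\eps(1-2\eps)$. At $\eps=1/4$ this equals $1/2$, the largest possible value of $d$, which explains Condition (3). The combination $\sqrt{\log K}+\sqrt{\log s}$ is familiar from variable selection in the Gaussian sequence model \cite{Butucea}.

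Theorem 3 concerns the least favorable response distribution. For vanishing $\eps$, the same rule is optimal for each fixed response distribution. Define
\begin{equation*}
b_q(t,a)=\max_{|w|=1}\{t\,\theta_q(w)+a\,\nu_q(w)\}.
\end{equation*}

\begin{Thm}
Assume Conditions (1)--(2) and $\eps\to0$. Fix $\eta\in(0,1)$ and a probability vector $q$ of length $J\geq2$ with positive entries, and let $\delta_q^*=b_q(2\eps,a_0+a_1)$.
\begin{itemize}
\item[(a)] If $\delta\geq(1+\eta)\delta_q^*$, then $R_q(S^*,\delta)\to1$.
\item[(b)] If $\delta\leq(1-\eta)\delta_q^*$, then $R_q(S,\delta)\to0$ for every sequence of rules $S$.
\end{itemize}
\end{Thm}

For example, a uniform response gives $\delta_q^*=2\eps\sqrt{2-2/J}+(a_0+a_1)\sqrt{2/J}$. The function $b_q$ combines a maximal influence with a standard deviation, as in the classical theory of shrinking neighborhoods \cite{Rieder}.

\subsection{Tuning parameter selection}
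The rule $S^*$ needs only the bound $\eps$. The rules of \cite{Zhang2024}, namely $\widehat S(C)=\{k:\widehat\Delta_k>C\}$ and $\widetilde S(C)=\{k:\widetilde\Delta_k>C\}$ computed from the observed data, need a cutoff $C$. Theorem 5 shows how to choose it and what the best deterministic choice achieves.

\begin{Thm}
Assume Conditions (1)--(2) and $\eps\to0$. Fix $\eta\in(0,1)$ and let $\delta^\circ=b(\eps,a_0)+b(\eps,a_1)$. Let $S(C)$ be either $\widehat S(C)$ or $\widetilde S(C)$.
\begin{itemize}
\item[(a)] If $\delta\geq(1+\eta)\delta^\circ$ and $\sqrt C=(1+\eta/2)b(\eps,a_0)$, then $R(S(C),\delta)\to1$.
\item[(b)] If $\delta\leq(1-\eta)\delta^\circ$, then $R(S(C),\delta)\to0$ for every deterministic sequence $C\geq0$.
\end{itemize}
\end{Thm}

The setting of Theorem 3 in \cite{Zhang2024} has $\eps=0$ and constant $\delta$. The requirements $K\to\infty$ and $s\leq K/2$ can be met there by adding constant features. Part (a) therefore gives screening consistency in that setting with no bound on the numbers of categories, and it also allows vanishing signals and corrupted entries.

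To compare the two boundaries, let $a=a_0+a_1$ and note that $\delta^*\sim b(2\eps,a)$ as $\eps\to0$. The triangle inequality and convexity give
\begin{equation*}
b(2\eps,a)\leq\delta^\circ\leq3\eps+\sqrt{\eps^2+a^2}\leq(6-2\sqrt6)\,b(2\eps,a).
\end{equation*}
For the last step, rescale $(\eps,a)$ so that $b(2\eps,a)=1$, that is, $a^2=1-4\eps$. With $y=2-\eps$, the third expression is $6-3y+\sqrt{y^2-3}$, which is largest at $y^2=27/8$. The factor $6-2\sqrt6\approx1.101$ is attained for $s=1$ and a suitable ratio $\eps/a_0$. So when $\eps\to0$, ordinary screening with its best deterministic cutoff needs up to about 10\% more signal than $S^*$.

\section{Discussion and conclusions}
We have found the exact range of the influence function of $\Delta$, and the exact screening boundary when the features are corrupted and the response is not. Neither result restricts the numbers of categories, and in both the worst case already occurs in $2\times2$ tables.

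The response may also contain errors. Suppose only that $\TV(\pi_k^*,\widehat\pi_k)\leq\eps$ for all $k$. Under Conditions (1)--(2), Theorem 2(a) and Lemma 4 below show that $\widehat S(C)$ with $\sqrt C=(1+\eta/2)(\sqrt6\eps+a_0)$ is consistent when $\delta\geq(1+\eta)(2\sqrt6\eps+a_0+a_1)$. This has the optimal order by Theorem 3(b), but we have not determined the exact boundary in this larger model. Our screening results are also asymptotic. The cutoff in \eqref{eq:T} was chosen for a simple proof and may be conservative for moderate $K$, and its finite-sample calibration remains to be studied.

\section*{Appendix}
\subsection*{A.1. Proofs of Lemmas 1 and 2}
\begin{proof}[Proof of Lemma 1]
For fixed $p$, the matrix $D(\pi)=\sum_ip_iu_iE(e_Y\mid X=i)^\top$ is linear in the conditional distributions of $Y$. Hence $\Delta$ is largest when $Y=f(X)$ for some function $f$. In that case $\max_jq_j\geq\max_ip_i$, and
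\begin{equation*}
\Delta=\sum_ip_i^2|v_{f(i)}|^2\leq\sum_jq_j^2|v_j|^2=Q_2-2Q_3+Q_2^2,\qquad Q_l=\sum_jq_j^l .
\end{equation*}
The right side is the squared distance variance of $Y$, studied in \cite{ZhangNote}. Since $Q_3\geq Q_2^2$, it is at most $Q_2-Q_2^2\leq1/4$.

Now suppose $r=\max_jq_j\geq1/2$, and put $h=1-r$. Write $Q_2=r^2+h^2z$ with $z\in[0,1]$. The Cauchy--Schwarz inequality gives $Q_3\geq r^3+h^3z^2$, so
\begin{equation*}
\Delta\leq F(z)=r^2+h^2z-2r^3-2h^3z^2+(r^2+h^2z)^2 .
\end{equation*}
We have $F'(z)=h^2[1+2r^2-2z(1-r^2)]\geq h^2(4r^2-1)\geq0$. Thus $\Delta\leq F(1)=4r^2h^2=\psi(h)^2$, and the monotonicity of $\psi$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma 2]
Let $\xi=\sqrt2\,w^\top(e_Y-q)$ with $Y\sim q$. Let $\alpha$ and $-\beta$ be the largest and smallest of the numbers $\sqrt2\,w^\top(e_j-q)$. Then $\alpha,\beta\geq0$, $\alpha+\beta\leq2$ and $\theta=\max\{1,\alpha,\beta\}$. From $E\xi=0$ and $E(\alpha-\xi)(\xi+\beta)\geq0$ we obtain the Bhatia--Davis inequality $\nu_q(w)^2=E\xi^2\leq\alpha\beta$. Finally, $\alpha\beta\leq\theta(2-\theta)$.
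\end{proof}

\subsection*{A.2. Uniform bounds for the empirical tables}
For a matrix $M$ with $J$ columns, let $A_q(M)=\sqrt2\max_j|M(e_j-q)|$ and $V_q(M)=\sqrt2\|M\Sigma_q^{1/2}\|$. The convex set $\{\sqrt2Z\Sigma_q^{1/2}:\|Z\|\leq1\}$ has support function $V_q$, so
\begin{equation}\label{eq:dual}
T_k=\min_{\mu\in\mathcal N_k}\ \max_{\|M\|\leq1}\{\langle M,D(\mu)\rangle-a_0V_{\widehat q}(M)\}.
\end{equation}

\begin{Lem}
Let $\|M\|\leq1$ and $t,a\geq0$, and let $q,q'$ be probability vectors.
\begin{itemize}
\item[(i)] $tA_q(M)+aV_q(M)\leq b_q(t,a)\leq b(t,a)$. In particular, $V_q(M)\leq1$.
\item[(ii)] If $\pi$ and $\mu$ have column margin $q$, then $|\langle M,D(\pi)-D(\mu)\rangle|\leq\TV(\pi,\mu)A_q(M)$.
\item[(iii)] $|A_q(M)-A_{q'}(M)|\leq\sqrt2|q-q'|$ and $|V_q(M)-V_{q'}(M)|\leq\sqrt{6|q-q'|}$.
\end{itemize}
\end{Lem}
\begin{proof}
(i) We may take $\|M\|=1$. Let $j$ attain the maximum in $A_q(M)$, and let $(f_l)$ be an orthonormal eigenbasis of $\Sigma_q$, with signs chosen so that $f_l^\top v_j\geq0$. Then $w=\sum_l|Mf_l|f_l$ is a unit vector with $\nu_q(w)=V_q(M)$ and $w^\top v_j\geq|Mv_j|$. This proves the first inequality. The second follows from Lemma 2, since $t\theta+a\nu=t+t(\theta-1)+a\nu\leq t+\sqrt{t^2+a^2}$.

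(ii) We have $D(\pi)-D(\mu)=\sum_jE_jv_j^\top$, where $E_j$ is column $j$ of $\pi-\mu$. Its entries sum to zero, so $|E_j|\leq2^{-1/2}\sum_i|\pi_{ij}-\mu_{ij}|$. Now sum the bounds $|E_j^\top Mv_j|\leq|E_j||Mv_j|$.

(iii) The first bound is immediate. The second holds because $V_q(M)^2=2\,\mathrm{tr}(M\Sigma_qM^\top)$ and $\Sigma_q-\Sigma_{q'}$ has operator norm at most $3|q-q'|$.
\end{proof}

Put $\rho=\sqrt\kappa$, which tends to zero under Condition (1).

\begin{Lem}
Assume Condition (1) and fix $c_0>0$. There is a constant $L$, depending only on $c_0$, such that the following hold with probability tending to one, uniformly over all distributions and all numbers of categories. First, $|\widehat q-q|\leq a_0\rho$. Second, for all $k\notin S_T$ and all $\|M\|\leq1$,
\begin{equation}\label{eq:null}
\langle M,D(\widehat\pi_k)\rangle\leq a_0V_{\widehat q}(M)+La_0\rho .
\end{equation}
Third, for all $k$ with $d_k\geq c_0a_0$, the matrix $M_k=D(\pi_k)/d_k$ satisfies
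\begin{equation}\label{eq:alt}
\langle M_k,D(\widehat\pi_k)\rangle\geq(1-L\rho)d_k-a_1V_{\widehat q}(M_k).
\end{equation}
\end{Lem}
\begin{proof}
Since $E|\widehat q-q|^2\leq1/n$, the first claim fails with probability at most $2/\sqrt{\log K}$. For a given $k$, with $p$ the margin of $X_k$,
\begin{equation*}
D(\widehat\pi_k)=W_k-(\widehat p-p)(\widehat q-q)^\top,\qquad W_k=\frac1n\sum_{m=1}^nu_{X_{mk}}v_{Y_m}^\top .
\end{equation*}
When the first claim holds, $\|D(\widehat\pi_k)-W_k\|\leq\sqrt2a_0\rho$ for every $k$, and $V_{\widehat q}(M)=V_q(M)+O(\rho)$ for $\|M\|\leq1$ by Lemma 3(iii). It is therefore enough to prove \eqref{eq:null} and \eqref{eq:alt} with $W_k$ and $V_q$ in place of $D(\widehat\pi_k)$ and $V_{\widehat q}$. Let $f_M(i,j)=u_i^\top Mv_j$, so that $|f_M|\leq2\|M\|$. Under the product distribution $pq^\top$, the function $f_M$ has mean zero, and Lemma 2 gives
\begin{equation}\label{eq:var}
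E_{pq^\top}f_M^2=\sum_jq_j(Mv_j)^\top\Sigma_p(Mv_j)\leq V_q(M)^2/4 .
\end{equation}

\emph{Irrelevant features.} We use Bousquet's inequality \cite{Bousquet}. Let $\Xi$ be the supremum of the sample means of a separable class of centered functions of i.i.d.\ observations, each bounded in absolute value by $B$ and with variance at most $\sigma^2$. Then, with probability at least $1-e^{-x}$,
\begin{equation*}
\Xi\leq E\Xi+\sqrt{\frac{2x(\sigma^2+2BE\Xi)}{n}}+\frac{Bx}{3n}\leq2E\Xi+\sigma\sqrt{\frac{2x}{n}}+\frac{4Bx}{3n}.
\end{equation*}
Apply this to $\{f_M:V_q(M)+\rho\|M\|\leq1\}$ with $x=\log K+\sqrt{\log K}$. We may take $B=2/\rho$ and $\sigma=1/2$, and $E\Xi\leq E\|W_k\|/\rho\leq1/(\rho\sqrt n)$. Both $n^{-1/2}$ and $x/n$ are $O(a_0\rho^2)$, so $\Xi\leq a_0[1+O(\rho)]$. By homogeneity, $\langle M,W_k\rangle\leq a_0[1+O(\rho)][V_q(M)+\rho]$ for all $\|M\|\leq1$. A union bound over $k$ gives \eqref{eq:null} with failure probability at most $e^{-\sqrt{\log K}}$.

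\emph{Relevant features.} Let $M=M_k$, and write $f_M(i,j)=M_{ij}-\alpha_i-\beta_j+\omega$, where $\alpha=Mq$, $\beta=M^\top p$ and $\omega=p^\top Mq$ all have norm at most one. Up to terms that depend on $i$ alone or on $j$ alone, $f_M(i,j)^2$ equals
\begin{equation*}
M_{ij}(M_{ij}-2\alpha_i-2\beta_j+2\omega)+2\alpha_i\beta_j,
\end{equation*}
and this matrix has Frobenius norm at most 9. The rows and columns of $D(\pi_k)=\pi_k-pq^\top$ sum to zero, so \eqref{eq:var} gives $E_{\pi_k}f_M^2\leq V_q(M)^2/4+9d_k$. Also $E_{\pi_k}f_M=d_k$ and $|f_M-d_k|\leq5/2$. By Bernstein's inequality, with probability at least $1-e^{-x}$,
\begin{equation*}
\langle M,W_k\rangle\geq d_k-\sqrt{\frac{x}{2n}}\left[V_q(M)+6\sqrt{d_k}\right]-\frac xn .
\end{equation*}
Take $x=\log s+\sqrt{\log K}$, so that $\sqrt{x/(2n)}\leq a_1+a_0\rho$. Since $d_k\geq c_0a_0$ and $a_0\leq\rho^2$, each of $a_0\rho$, $a_0\sqrt{d_k}$ and $x/n$ is $O(\rho d_k)$. A union bound over the $s$ relevant features proves \eqref{eq:alt}.
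\end{proof}

\subsection*{A.3. Proofs of Theorems 3(a), 4(a) and 5(a)}
In all three theorems $\delta\geq c_0a_0$ for a fixed $c_0>0$. We work on the event of Lemma 4, which involves only the clean sample, and take $n$ large. Let $\tau=a_0\kappa^{1/3}$, so that $a_0\rho=o(\tau)$ and $\tau=o(a_0)$.

For $k\notin S_T$, we have $\widehat\pi_k\in\mathcal N_k$. By \eqref{eq:dual} and \eqref{eq:null}, $T_k\leq La_0\rho<\tau$. Hence $S^*\subset S_T$.

Now let $k\in S_T$. Every $\mu\in\mathcal N_k$ satisfies $\TV(\mu,\widehat\pi_k)\leq2\eps$. By passing to subsequences, we may assume that $\eps$ converges. Suppose first that $\eps\to0$. Taking $M=M_k$ in \eqref{eq:dual} and using \eqref{eq:alt} and Lemma 3, we get
\begin{align*}
T_k&\geq(1-L\rho)d_k-2\eps A_{\widehat q}(M_k)-(a_0+a_1)V_{\widehat q}(M_k)\\
&\geq(1-L\rho)d_k-b_{\widehat q}(2\eps,a_0+a_1).
\end{align*}
In Theorem 3, the subtracted term is at most $b(2\eps,a_0+a_1)=[1+o(1)]\delta^*$. In Theorem 4, it is $[1+o(1)]\delta_q^*$, by Lemma 3(iii) applied to one-row matrices and because $\delta_q^*$ is of order $\eps+a_0$. In both cases $T_k>\tau$.

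Suppose next that $\eps$ has a positive limit, and that $T_k\leq\tau$. Since $V_{\widehat q}\leq1$, some $\mu\in\mathcal N_k$ has $d(\mu)\leq a_0+\tau$. Theorem 2(b) then gives $d(\widehat\pi_k)\leq\psi(2\eps)+o(1)$. On the other hand, $\delta^*\geq\psi(2\eps)$, so \eqref{eq:alt} gives $d(\widehat\pi_k)\geq(1+\eta)\psi(2\eps)-o(1)$. This contradiction completes the proofs of Theorems 3(a) and 4(a).

For Theorem 5(a), Lemmas 3 and 4 give
\begin{align*}
d(\pi_k^*)&\leq b(\eps,a_0)+La_0\rho\leq(1+\eta/4)b(\eps,a_0), && k\notin S_T,\\
d(\pi_k^*)&\geq(1-L\rho)d_k-b(\eps,a_1)\geq(1+3\eta/4)b(\eps,a_0), && k\in S_T.
\end{align*}
As $\widehat\Delta_k=d(\pi_k^*)^2$, this proves the claim for $\widehat S(C)$. The estimates $\widehat\Delta_k$ and $\widetilde\Delta_k$ are the V- and U-statistics of the same bounded kernel of order four, so they differ by $O(1/n)$ uniformly over all data sets (see also A.3 of \cite{Zhang2024}). Since $1/n=o(a_0^2)$, the claim holds for $\widetilde S(C)$ too. \qed

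\subsection*{A.4. Proofs of Theorems 3(b), 4(b) and 5(b)}
It suffices to show that every subsequence has a further subsequence along which the success probability tends to zero, so we pass to subsequences freely. We may assume $\eta<1/2$, and we fix $0<\gamma<\eta/8$.

Let $\eps'=\max\{0,\eps-3a_0\sqrt\eps\}$. Each adversary below changes a $\mathrm{Binomial}(n,\eps')$ number of entries of each feature that it attacks. By Bernstein's inequality, this number exceeds $\eps n$ with probability at most $\exp(-9na_0^2/2)=K^{-9/4}$. If this happens for some feature, the adversary makes no changes instead. That alters the distribution of the data by at most $K^{-5/4}$ in total variation, which we ignore.

\medskip\noindent\emph{Step 1: Theorem 3(b) when $\eps$ has a positive limit.} Let $Y\in\{1,2\}$ with $P(Y=1)=2\eps'$. Let $X_k=Y$ for $k\in S_T$, and $X_k\equiv2$ otherwise. The relevant features have $d_k=\psi(2\eps')=[1+o(1)]\delta^*\geq\delta$. In each observation with $Y_m=1$, the adversary replaces every feature by an independent uniform draw from $\{1,2\}$. The distribution of the observed data is then the same for all $S_T$, so the success probability averaged over $S_T$ is at most $1/\binom Ks\to0$.

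\medskip\noindent\emph{Step 2: a family of tables.} From now on $\eps\to0$, so that $\eps-\eps'=o(a_0)$. Fix $q$ with positive entries and a nonconstant unit vector $w$, and write $\theta=\theta_q(w)$ and $\nu=\nu_q(w)>0$. After changing the sign of $w$ if necessary, $\theta=\sqrt2w^\top v_{j^*}$ for some $j^*$. The numbers $h_j=\sqrt2w^\top v_j/\nu$ satisfy $\sum_jq_jh_j=0$ and $\sum_jq_jh_j^2=1$. For small $t$ and $a$, define the $2\times J$ table $\pi(t,a)$ by
\begin{equation*}
\pi_{1j}=q_j/2+t\,\mathbf 1\{j=j^*\}+aq_jh_j,\qquad \pi_{2j}=q_j-\pi_{1j}.
\end{equation*}
The rows of $D[\pi(t,a)]$ are $\pm[tv_{j^*}+a(q_jh_j)_j]^\top$. Projecting them on $w$ gives
\begin{equation}\label{eq:signal}
d[\pi(t,a)]\geq|t\theta+a\nu| .
\end{equation}
By switching labels independently in the observations with $Y_m=j^*$, the adversary can turn a feature with table $\pi(t,a)$ into one with table $\pi(t+\eps',a)$ or $\pi(t-\eps',a)$.

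We call $(q,w)$ a binary pair if $q=(r,1-r)$ with $0<r\leq1/2$ and $w=(1,-1)/\sqrt2$. For binary pairs, equality holds in \eqref{eq:signal}, and $(\theta,\nu)=(2-2r,2\sqrt{r(1-r)})$ traces a quarter of the circle $(\theta-1)^2+\nu^2=1$. Thus the supremum of $t\theta+a\nu$ over binary pairs is $b(t,a)$ for $t,a\geq0$. Given any sequence of such $(t,a)$, pass to a subsequence along which it is zero or its direction converges. By homogeneity and continuity, there is then a fixed binary pair with
\begin{equation}\label{eq:choice}
t\theta+a\nu\geq(1-\gamma)b(t,a)
\end{equation}
for all large $n$. Likewise, for a given $q$ there is a fixed nonconstant $w$ for which \eqref{eq:choice} holds with $b_q$ in place of $b$.

Let $P_{t,a}$ be the distribution of $n$ independent pairs with table $\pi(t,a)$, and let $\mathbf Y=(Y_1,\ldots,Y_n)$.

\begin{Lem}
Suppose that $t,a,a'\to0$ and $2n(a'-a)^2\leq(1-\gamma)\log N$, where $N\geq1$ may depend on $n$. Let $\mathcal E$ be a set of samples with $P_{t,a'}(\mathcal E)\to1$. Consider $N$ features with table $\pi(t,a)$ that are conditionally independent given $Y$. With probability tending to one, the sample of pairs $(X_{mk},Y_m)_{m\leq n}$ lies in $\mathcal E$ for at least one of them.
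\end{Lem}
\begin{proof}
The cell probabilities are bounded away from zero. By Taylor expansion, the Chi-squared divergence between $\pi(t,a)$ and $\pi(t,a')$ is $[4+o(1)](a'-a)^2$ and the Kullback--Leibler divergence is $[2+o(1)](a'-a)^2$, in either order. We may assume that $N$ is bounded or tends to infinity. If $N$ is bounded, so is the Chi-squared divergence between $P_{t,a}$ and $P_{t,a'}$, and the Cauchy--Schwarz inequality gives $P_{t,a}(\mathcal E^c)\to0$.

If $N\to\infty$, let $\Lambda=\log(dP_{t,a'}/dP_{t,a})$. Under $P_{t,a'}$, it has mean at most $[1-\gamma+o(1)]\log N$ and variance $O(\log N)$. Hence $\mathcal E'=\mathcal E\cap\{\Lambda\leq(1-\gamma/2)\log N\}$ satisfies $P_{t,a'}(\mathcal E')\to1$. The distribution of $\mathbf Y$ is the same under both measures, so with probability tending to one,
\begin{equation*}
P_{t,a}(\mathcal E\mid\mathbf Y)\geq N^{-1+\gamma/2}P_{t,a'}(\mathcal E'\mid\mathbf Y)\geq N^{-1+\gamma/2}/2 .
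\end{equation*}
Given such a $\mathbf Y$, all $N$ features miss $\mathcal E$ with probability at most $\exp(-N^{\gamma/2}/2)$.
\end{proof}

\noindent\emph{Step 3: Theorem 3(b) for $\eps\to0$, and Theorem 4(b).} Choose $(q,w)$ by \eqref{eq:choice} for $(t,a)=(2\eps,a_0+a_1)$, using the given $q$ and $b_q$ in Theorem 4. Put $\bar a=(1-2\gamma)a_0+(1-\gamma)a_1$. Draw $S_T$ uniformly among the sets of size $s$. Let the features be conditionally independent given $Y$, with table $\pi(2\eps',\bar a)$ if relevant and $\pi(0,0)$ if not. By \eqref{eq:signal}, the relevant signals are at least $1-3\gamma-o(1)$ times the boundary, and so at least $\delta$. The adversary turns the two tables into $\pi(\eps',\bar a)$ and $\pi(\eps',0)$.

Let $\ell=\log(dP_{\eps',\bar a}/dP_{\eps',0})$, and let $\ell_k$ be its value for feature $k$. The posterior probability of a set $S$ of size $s$ is proportional to $\exp(\sum_{k\in S}\ell_k)$. Hence the average success probability of any rule is at most
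\begin{equation}\label{eq:bayes}
P\left(\min_{k\in S_T}\ell_k\geq\max_{k\notin S_T}\ell_k\right).
\end{equation}
The log likelihood ratios of cells $(1,j)$ and $(2,j)$ are $2\bar ah_j+o(\bar a)$ and $-2\bar ah_j+o(\bar a)$. Under $P_{\eps',a}$, the mean of $\ell$ is therefore affine in $a$ with slope $[4+o(1)]n\bar a$, and its standard deviation is $O(\sqrt n\,\bar a)$. Let $\lambda$ be its mean at $a=(1-3\gamma/2)a_0$. Since $\sqrt n\,a_0\to\infty$, Chebyshev's inequality gives
\begin{equation*}
P_{\eps',(1-\gamma)a_0}(\ell>\lambda)\to1,\qquad P_{\eps',(1-2\gamma)a_0}(\ell<\lambda)\to1 .
\end{equation*}
Apply Lemma 5 to the $K-s\geq K/2$ irrelevant features with $(a,a')=(0,(1-\gamma)a_0)$, and to the $s$ relevant features with $(a,a')=(\bar a,(1-2\gamma)a_0)$. With probability tending to one, some irrelevant feature has $\ell_k>\lambda$ and some relevant feature has $\ell_k<\lambda$. Thus \eqref{eq:bayes} tends to zero.

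\medskip\noindent\emph{Step 4: Theorem 5(b).} Let $c=\sqrt C$. We use binary pairs and features that are conditionally independent given $Y$. Under $P_{t,a}$, we have $\widehat\Delta^{1/2}=|t\theta+a\nu|+O_P(n^{-1/2})$, and $n^{-1/2}=o(\delta^\circ)$. Along a subsequence, one of the following two cases holds for all $n$.

Suppose $c\leq b(\eps,a_0)-\eta\delta^\circ/2$. Choose the pair by \eqref{eq:choice} for $(\eps,a_0)$. Let the relevant features be copies of $Y$, whose signal is a positive constant, while $\delta\to0$. Let the irrelevant features have table $\pi(0,0)$, which the adversary turns into $\pi(\eps',0)$. Under $P_{\eps',(1-\gamma)a_0}$, with probability tending to one,
\begin{equation*}
\widehat\Delta^{1/2}\geq(1-2\gamma)b(\eps,a_0)-o(\delta^\circ)>c+\eta\delta^\circ/4 .
\end{equation*}
By Lemma 5, some irrelevant feature satisfies this inequality with probability tending to one, and is selected.

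Suppose instead that $c>b(\eps,a_0)-\eta\delta^\circ/2$. Choose the pair by \eqref{eq:choice} for $(\eps,a_1)$, and define $\bar a\to0$ by $\eps'\theta+\bar a\nu=(1-\eta)\delta^\circ$. Let the irrelevant features be constant. Let the relevant features have table $\pi(\eps',\bar a)$, whose signal is $(1-\eta)\delta^\circ\geq\delta$, and let the adversary turn it into $\pi(0,\bar a)$. Put $a'=\bar a-(1-\gamma)a_1$. Then $a'\nu=(1-\eta)\delta^\circ-\eps'\theta-(1-\gamma)a_1\nu$, which is nonnegative because $b(\eps,a_1)\leq\delta^\circ/2$. Under $P_{0,a'}$, with probability tending to one,
\begin{equation*}
\widehat\Delta^{1/2}\leq(1-\eta)\delta^\circ-(1-2\gamma)b(\eps,a_1)+o(\delta^\circ)<c-\eta\delta^\circ/4 .
\end{equation*}
By Lemma 5, some relevant feature satisfies this inequality with probability tending to one, and is missed.

In both cases the misclassified feature has $|\widehat\Delta_k-C|\geq(\eta\delta^\circ/4)^2$, which is of larger order than $1/n$. Therefore $\widetilde S(C)$ misclassifies it as well. \qed

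\end{document}
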